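# Limits of Local Approximation for the Weak Prisoner's Dilemma on Regular Networks of Large Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Pair approximations and dynamical approximate master equations (DAMEs) predict evolutionary outcomes from local statistics of a network. One may hope to remove their errors by using larger neighborhoods. In this paper, we show that this is impossible in the worst case, even on regular networks without short cycles. We consider the weak prisoner's dilemma under Fermi imitation, started from independent unbiased strategies. For every temptation $b>1$, every positive selection intensity and infinitely many large degrees $k$, we construct $k$-regular networks with $N$ nodes and arbitrarily large girth. With probability tending to one, their frequency of cooperators is at least $b^{-7}$ from time $O(\log N)$ until a time exponential in $N$. On random $k$-regular networks it stays close to zero over the same period. The worst-case error of every method of fixed radius is therefore at least $b^{-7}/2$. As $b\to1$ this tends to $1/2$, the error of a constant guess.

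## 1. Introduction

Cooperation is common in nature, although defectors outperform cooperators in a well-mixed prisoner's dilemma. Population structure is one of the main explanations. Nowak and May found that cooperators survive on lattices by forming clusters [1]. Ohtsuki et al. found that under weak selection a larger degree demands a larger benefit [2]. Santos and Pacheco observed that hubs promote cooperation on scale-free networks [3], and Svoboda and Chatterjee constructed networks with very unequal degrees on which cooperation provably spreads [4]. None of these results suggests that cooperation can prevail when all nodes have the same large degree and there are no short cycles.

The standard analytical tools for these questions are local. Gleeson's approximate master equations track a node together with its neighbors [5]. Wang, Li and Wang adapted them to pairwise games and found numerically that the resulting DAMEs outperform the pair approximation [6]. They identify degree correlations, and clusters extending beyond first neighbors, as sources of the remaining error. Takiguchi and Hasegawa recently analyzed approximate master equations for games on regular networks [7].

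On bounded time intervals, local structure does determine such dynamics [8]. For the contact process, the long-lived density has also been related to the local limit of the network [9]. We know of no earlier lower bound on the long-time error of all local approximations for Fermi imitation.

In this paper, we construct two regular networks with identical local statistics and very different outcomes. When $b$ is close to one and the degree is large, almost everyone defects on the first and almost everyone cooperates on the second. We borrow from [3,4,6] the observation that a defecting hub ruins its neighborhood and can then be converted. Hubs joined through intermediate nodes also appear in [4]. The new points are that this mechanism can operate without any difference in degree, and that it can start from random strategies.

## 2. Evolutionary pairwise games and local approximations

We use the weak prisoner's dilemma of [6]. Against a cooperator, a cooperator earns $1$ and a defector earns $b>1$. Against a defector, both earn $0$. On a $k$-regular network, let $y_i$ be the fraction of neighbors of $i$ that cooperate. The accumulated payoff $\pi_i$ is $ky_i$ for a cooperator and $bky_i$ for a defector.

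At rate one, each node $i$ looks at a uniformly chosen neighbor $j$ and copies it with probability
$$\frac1{1+e^{\alpha(\pi_i-\pi_j)}}.$$
Initially, nodes cooperate independently with probability $1/2$. Let $\rho(t)$ be the frequency of cooperators. A finite population is eventually absorbed, so the equilibrium frequency that an approximation aims at is the long-lived value before absorption.

**Theorem 1.** *Fix $b>1$, $\alpha>0$ and $\zeta>0$. There is an integer $k_0=k_0(b)$ such that, for every sufficiently large $k\equiv1\pmod{k_0}$, there are $T,\gamma>0$ with the following property. For every $g$ and infinitely many $N$, there are connected $k$-regular networks $G_N^-$ and $G_N^+$ with $N$ nodes and girth at least $g$ such that, with probability tending to one as $N\to\infty$:*

*(a) on $G_N^-$, we have $\rho(t)\le\zeta$ for all $T\le t\le e^{\gamma N}$;*

*(b) on $G_N^+$, we have $\rho(t)\ge b^{-7}$ for all $T\log N\le t\le e^{\gamma N}$.*

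*Part (a) also holds on a uniformly random $k$-regular network.*

A method is *local of radius $r$* if its prediction of $\rho(t)$ depends on the network only through $N$ and the distribution of the radius-$r$ neighborhood of a random node. DAMEs are local, as are refinements that use degree correlations, clustering or motifs of bounded size. We do not restrict the number or form of the equations.

**Corollary 2.** *Take $g\ge2r+2$ in Theorem 1. With probability tending to one, at each time in $[T\log N,e^{\gamma N}]$, every local method of radius $r$ errs by at least $(b^{-7}-\zeta)/2$ on one of the two networks.*

*Proof.* All radius-$r$ neighborhoods in both networks are the same tree, so the two predictions agree. ∎

The constant prediction $1/2$ never errs by more than $1/2$. The bound is thus asymptotically optimal as $b\to1$ and $\zeta\to0$.

## 3. Construction of the networks

A defecting neighbor contributes nothing to a payoff. We can therefore imitate unequal degrees by sending surplus edges into reservoirs of defectors. The network $G_N^+$ has many small modules built in this way, and by chance one of them starts in a cooperative pattern. The pattern passes to larger and larger modules, and finally to a bulk containing almost all nodes.

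**Step 1: Overlay expanders without creating short cycles.**

An *expander* between $X$ and $Y$ is a biregular bipartite graph, or a regular graph if $X=Y$, whose (bi)adjacency matrix has second singular value at most $2\sqrt D$. Here $D$ is its largest degree. Let $d_X$ be the degree on $X$, and let $n_i(U)$ count the neighbors of $i$ in $U\subseteq Y$. Then
$$\sum_{i\in X}\Big(n_i(U)-d_X\frac{|U|}{|Y|}\Big)^2\le4D|U|.\tag{1}$$

For fixed degrees $d_1,d_2\ge3$, a large random regular or biregular graph has second singular value at most $\sqrt{d_1-1}+\sqrt{d_2-1}+o(1)$ with probability tending to one [10,11]. Its short cycle counts are asymptotically independent Poisson variables [12,13], so it has girth at least $g$ with probability bounded below. Expanders of girth at least $g$ therefore exist for all large admissible sizes.

The next lemma uses a switching argument in the style of Erdős and Sachs [14].

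**Lemma 3.** *Partition a node set into classes, each with more than $k^{g+1}$ nodes. Suppose we are given graphs of girth at least $g$ on this set, called pieces. Each piece has constant degree on each class, and the degrees sum to $k$. Then the pieces can be permuted within classes so that their union is simple and has girth at least $g\ge3$.*

*Proof.* Count double edges as cycles of length two. Choose the permutations to maximize the girth $g'$ of the union, and then to minimize the number of $g'$-cycles. Suppose $g'<g$. On some $g'$-cycle, an edge of a piece $F$ meets an edge of another piece at a node $x$. Take $x'$ in the same class at distance greater than $g$, and exchange $x$ and $x'$ in $F$.

A new path from $x$ to $x'$ corresponds either to an old path between them or to an old cycle. Hence no new cycle of length at most $g'$ contains both nodes. If such a cycle contains one of them, its two edges there are both in $F$ or both outside $F$, since otherwise it corresponds to a short old path from $x$ to $x'$. The new cycles of length at most $g'$ thus correspond injectively to old cycles of the same length, and the chosen cycle is lost. This is a contradiction. ∎

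**Step 2: Fix the constants.**

Choose rationals $0<q<1/2$ and $0<\mu<1$ such that, with $p=q/(1+q)$ and $\nu=1-\mu$,
$$bp<\nu,\qquad 2bp<\nu+\mu q<\frac1b,\qquad 1+\frac{\mu}{2q}<b^2.\tag{2}$$
To find them, first take $q=1/(2b^2)$, so that $2bp<1/b$. As $\mu$ increases from $0$ to $1-b^{-2}$, the quantity $\nu+\mu q$ decreases from $1$ to $(3b^2-1)/(2b^4)<1/b$. Take $\mu$ just beyond the point where it crosses $1/b$. The last inequality follows from $\mu<1-b^{-2}$, and the first from $\mu q=\mu(1+q)p<p$. Now perturb $q$ and $\mu$ to rationals.

Let $\eta>0$ be a small rational. There are two types of module, with rational parameters as follows.

| Type | $\theta$ | $c$ | $a$ |
|---|---|---|---|
| tree module | $1/8$ | $0<c\le\min\{\eta,1/(9b)\}$ | $c^3/2$ |
| relay | $1-3\eta$ | $1-6\eta<bc<1-5\eta$ | $(1-\eta)c^3$ |

Put $\kappa=1-\eta-c^2$. Both types satisfy
$$bc<\theta,\qquad bc<1-5\eta,\qquad \theta c^2+(1-\eta)\kappa\ge1-4\eta,\tag{3}$$
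and the relay also satisfies $bc^4<\theta a$.

We then choose positive rationals $s,\delta,\varepsilon,\varepsilon'$ in this order, each sufficiently small given the earlier constants. In particular, $bs<\theta a$ for both types. All these constants depend only on $b$. Finally, $K=k-1$ is large and divisible by all the denominators below.

**Step 3: Build the modules.**

A module of size $n$ contains $n$ *leaves*, $n/(\kappa K)$ *hubs*, a class of *supporters*, a *reservoir*, and some *messengers*. These names describe roles, since every node will have degree $k$.

Classes other than hubs and messengers are called *large*. Each node of a large class has $K$ ordinary edges and one *spare edge*. We say that $X$ gives *share* $P_{XY}$ to $Y$ if an expander joins every node of $X$ to $P_{XY}K$ nodes of $Y$. Relative class sizes are fixed by $|X|P_{XY}=|Y|P_{YX}$.

Arrange the tree modules in a complete binary tree of height $h$. Bottom modules have size $n_0$, and a parent has four times the size of each child. Put one relay above the root, as its parent. The *sources* of a tree module are itself and its children. The only source of the relay is the root. The relay contains one further large class $J$.

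The edges are as follows.

- Leaves give share $a$ to their own supporters. In a tree module they also give share $a$ to the parent's supporters. In the relay they give share $\eta c^3$ to $J$.
- Supporters of a tree module give share $2s/3$ to their own leaves and $s/6$ to the leaves of each child. Supporters of the relay give share $\eta s/2$ to their own leaves and $(1-\eta/2)s$ to the root's leaves.
- The class $J$ gives share $(1-\eta)c^4$ to the relay's leaves and total share $\eta c^4$ to the bulk.
- These classes give their remaining share to their own reservoir. The reservoir is a sufficiently large constant multiple of $n$, so that it gives them total share at most $\delta/10$. It gives the rest to itself.
- For each source, take an expander between the hubs of the module and those of the source, with degrees at least $16/\eta$ and independent of $k$ and $s$. Subdivide each edge by a messenger, which belongs to the module. The messengers for each source form a class.
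- Each hub is joined to $\kappa K$ leaves and $c^2K$ supporters, and each messenger to $cK$ supporters, all in its own module. Their remaining edges go to the reservoir. These edges use spare edges, so every leaf has exactly one hub.

The size of the relay is a constant multiple of that of the root, independent of $s$. Hubs and messengers therefore need $O(n)$ spare edges, with a constant independent of $s$. There are enough supporters when $s$ is small.

**Step 4: Attach the bulk.**

The bulk consists of three large classes $A,B,R$. Put $\beta=\nu-\varepsilon$.

- $A$ gives share $\varepsilon'$ to $J$ and $1-\varepsilon'$ to $B$.
- $B$ gives share $\varepsilon$ to $J$, $\beta$ to $A$ and $\mu$ to $R$.
- $R$ gives share $p$ to $B$ and $1-p$ to itself.

Since $\eta c^4|J|=\varepsilon|B|+\varepsilon'|A|$, all modules together have $O(\varepsilon|B|)$ nodes, with a constant independent of $\varepsilon$.

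Take $n_0$ large and such that all class sizes are even integers. Pair the unused spare edges within their classes. The spare edges form a forest, which we treat as one piece. Lemma 3 now gives $G_N^+$. It is connected, because every expander between large classes is connected. The height $h$ is fixed in Section 4.2.

For $G_N^-$ we take a $k$-regular expander of girth at least $g$ with the same number of nodes.

## 4. Analysis of the game on the networks

Symbols $O,o,\Omega$ refer to $k\to\infty$, uniformly in the sizes, the time and the girth, unless another variable is indicated. An event concerning a module or class of size $n$ holds *with overwhelming probability* if it fails with probability at most $e^{-\gamma'n}$ for large $n$, where $\gamma'>0$ may depend on $k$.

We count events of bounded intensity by Poisson domination, enlarging each error bound to at least $n/k^4$ where necessary. We argue as though all events of overwhelming probability occur, and take the union bound at the end of Section 4.2.

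### 4.1 Frequencies of cooperators in large classes

Let $x_X$ be the frequency of cooperators in a large class $X$, and put $y_X=\sum_YP_{XY}x_Y$. By (1), in every configuration, all but $O(k^{-1/3}|X|)$ nodes of $X$ satisfy
$$|y_i-y_X|\le k^{-1/3}.\tag{4}$$
Also by (1), a fraction $x_X(1-x_Y)+o(1)$ of the edges from $X$ to $Y$ lead from a cooperator to a defector. The drift of $x_X$ is therefore, up to $o(1)$, the right side of
$$\dot x_X=\sum_YP_{XY}(W_{XY}-x_X),\tag{5}$$
where
$$W_{XY}=x_Xx_Y+w_{XY}\,x_X(1-x_Y)+w_{YX}\,x_Y(1-x_X).$$
Here $w_{XY}\in[0,1]$ is the average probability that a defector in $Y$ copies an adjacent cooperator in $X$. By (4), we may set it to $1$ if $y_X-by_Y\ge k^{-1/4}$, and to $0$ if $y_X-by_Y\le-k^{-1/4}$.

The difference between $x_X$ and its integrated drift is a martingale, with jumps $1/|X|$ at total rate at most $|X|$. With overwhelming probability it varies by at most $1/k$ on a given unit interval.

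Consider finitely many classes and any sequence of such trajectories with $k\to\infty$, shifted arbitrarily in time. By Arzelà–Ascoli and weak compactness, a subsequence converges locally uniformly to a solution of (5). Its coefficients $w_{XY}(t)\in[0,1]$ are measurable, with
$$w_{XY}=1\ \text{ if }y_X>by_Y,\qquad w_{XY}=0\ \text{ if }y_X<by_Y.\tag{6}$$
Thus a bound satisfied by all solutions on a bounded time interval holds for the process up to $o(1)$. This is the usual passage to a differential inclusion [15].

We say that $X$ *beats* $Y$ if $y_X>by_Y$. In that case $W_{XY}=x_X$.

**Lemma 4.** *Suppose a class $Z$ gives share at least $1-p_0$ to itself, where $0\le p_0\le1/3$. For each $\zeta>0$ there is $T_0$ such that, for large $k$ and whatever happens outside $Z$, the condition $x_Z(0)\le2/3$ implies*
$$x_Z(t)\le\frac{p_0}{1-p_0}+\zeta\qquad(t\ge T_0),$$
*for as long as the martingale bound holds. If $x_Z(0)=0$, this holds from time zero.*

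*Proof.* Write $z=x_Z$. Either $z=o(1)$ or $w_{ZZ}=0$, so $W_{ZZ}=z^2+o(1)$. The drift is at most
$$p_0+(1-p_0)z^2-z+o(1)=(1-z)\big(p_0-(1-p_0)z\big)+o(1).$$
We may assume $\zeta<1/6$. For a suitable $T_0$, every solution of the limiting inequality with $z(0)\le2/3$ lies below $p_0/(1-p_0)+\zeta/2$ on $[T_0,2T_0]$. If $z(0)=0$, it does so on $[0,2T_0]$. Apply this successively to the intervals $[jT_0,(j+2)T_0]$. ∎

*Proof of Theorem 1(a).* Apply Lemma 4 with $p_0=0$ to the whole network, and take a union bound over $e^{\gamma N}$ unit intervals. A random regular network is an expander with probability tending to one [10]. ∎

### 4.2 The behavior of various nodes in the modules

Hubs repair errors on the time scale $k$, which (5) does not resolve. We therefore follow individual nodes.

Give each supporter and reservoir node a rate-one Poisson clock with independent uniform marks $U\in[0,1]$. At a ring, a defector switches if $U$ is less than its current switching rate. A cooperator switches if $1-U$ is less than its current switching rate. Every other node has a marked clock of rate $1/k$ for each neighbor. At a ring it looks at that neighbor, and copies it if $U$ is less than the Fermi probability.

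**Lemma 5.** *Let $X$ be the supporters or the reservoir of a module of size $n$. Fix a strategy $\sigma$ and positive constants with $\lambda_1+\lambda_2\le1$ and $\vartheta<\lambda_1/(\lambda_1+\lambda_2)$. There is a constant $t_1$ such that, for any given interval of length at most $k^2$, the following holds with overwhelming probability for all its initial segments $I$.*

*Suppose that all but $o(n)$ nodes of $X$ have, at each of their rings in $I$, switching rate at most $\lambda_2$ if they play $\sigma$ and at least $\lambda_1$ otherwise. Then all but $o(n/k)$ of the nodes with more than one neighbor in $X$ see $\sigma$ on at least a fraction $\vartheta$ of those neighbors, throughout $I$ after its first $t_1$ time units. If all of $X$ initially plays $\sigma$, we may take $t_1=0$.*

*Proof.* By symmetry let $\sigma$ be cooperation. For $j\in X$, start $\xi_j$ at $0$, or at $1$ in the last case. Set it to $1$ at marks below $\lambda_1$, and to $0$ at marks above $1-\lambda_2$. Outside the exceptional set $X_0$, the value $\xi_j=1$ implies that $j$ cooperates.

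The chains $\xi_j$ are independent. After time $t_1$, each equals $1$ with probability at least $\vartheta+3\iota$, for a constant $\iota>0$. Each node under consideration has order $k$ neighbors in $X$. The average of $\xi$ over them ever falls below $\vartheta+\iota$ with probability $e^{-\Omega(k)}$. This follows from Chernoff's bound, applied on a time grid of mesh $\iota/4$ and to the number of rings between grid points.

Split the nodes into at most $k^2+1$ families with pairwise disjoint neighborhoods. Chernoff's bound in each family shows that at most $n/k^2$ of these events occur, with overwhelming probability.

Finally, only $O(|X_0|/k)$ nodes have a fraction $\iota$ of their neighbors in $X$ inside $X_0$. For large classes this follows from (1). For hubs and messengers it holds because each node of $X$ has one spare edge. ∎

Call a node *noisy* if more than $\delta k$ of its neighbors are cooperating reservoir nodes. Call a leaf, hub or messenger *supported* if at least a fraction $\theta$ of its neighbors among its own module's supporters cooperate. For a hub, let $f$ be the fraction of its leaves that cooperate. The construction gives these bounds.

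| Node | Upper bound on $y_i$ if not noisy | Lower bound on $y_i$ if supported |
|---|---|---|
| reservoir node | $2\delta$ | |
| supporter | $s+2\delta$ | |
| node of $J$ | $c^4+2\delta$ | |
| leaf | $c^3+2\delta$ | $\theta a-\delta$ |
| hub | $c^2+\kappa f+2\delta$ | $\theta c^2+\kappa f-\delta$ |
| messenger | $c+2\delta$ | $\theta c-\delta$ |

Say that $i$ *outranks* $j$ if $y_i\ge by_j+\delta$. Then $\pi_i-\pi_j\ge\delta k$, whatever their strategies. By (3) and the choice of constants, a supported node $i$ outranks a non-noisy neighbor $j$ in each of the following cases:

- (O1) $j$ is a supporter, a reservoir node or a node of $J$;
- (O2) $i$ is a hub and $j$ is its leaf;
- (O3) $i$ is a messenger and $j$ is a hub of the same module with $f\le\delta$;
- (O4) $i$ is a hub with $f\ge1-\eta$ and $j$ is a messenger of either type of module.

**Step 1: Show that few nodes are noisy.**

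Call a module *quiet* when only $o(n/k)$ of its nodes are noisy. Let $Z$ be its reservoir. By Lemma 4, if $x_Z(0)\le2/3$, then $x_Z\le\delta/8$ after a bounded time.

In any such configuration, (4) shows that all but $o(n)$ defectors in $Z$ switch at rate at most $\delta/4$. We claim that all but $o(n)$ cooperators in $Z$ switch at rate at least $1/2$. This is trivial if $x_Z\le k^{-1/4}$. Otherwise $y_Z\ge k^{-1/4}/2$, so a cooperator satisfying (4) copies a defector of $Z$ satisfying (4) with probability $1-o(1)$. By (1), all but $o(n)$ nodes of $Z$ have at least $3k/4$ such defectors as neighbors, which proves the claim.

Only $o(n)$ rings violate these rate bounds in a bounded interval. Apply Lemma 5 to defection, with $\lambda_1=1/2$, $\lambda_2=\delta/4$ and $\vartheta=1-\delta$, on overlapping intervals of length $t_1+1$. The module is quiet after a bounded time. It is quiet from time zero if $x_Z(0)=0$.

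**Step 2: Show that cooperating hubs persist.**

Choose a constant $\tau$ with $e^{-\tau/3}<\delta/4$, and divide time into windows $I_j=[j\tau k,(j+1)\tau k]$. A hub is *mature* if it cooperates and has $f\ge1-\eta/2$. Let $m_j$ be the fraction of immature hubs of a module at the start of $I_j$.

A module is *powered* on an interval if at most $\omega_kn/k$ of its leaves, hubs and messengers are ever unsupported there. The sequence $\omega_k\to0$ is fixed in Step 3. A module is *active* on an initial segment of $I_j$ if it is powered there and $m_j\le\eta$. In Steps 2–4 we assume that the module, its parent and the source being used are quiet. We assume nothing about other children.

Call a look by a leaf, hub or messenger of the module *exceptional* in any of these cases:

- its mark is within $k^{-2}$ of $0$ or $1$;
- one of its ends is a noisy node of a large class;
- it uses a hub–messenger edge with a noisy end in the module or its parent.

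At any other look covered by (O1)–(O4), the higher node keeps its strategy if it looks, and the lower node copies if it looks. This holds because $e^{-\alpha\delta k}<k^{-2}$.

Leaves make exceptional looks at total rate $o(n/k)$. Hubs and messengers make them at total rate $o(n/k^2)$, since each noisy node lies on only $O(1)$ of the relevant edges. A window therefore contains $o(n)$ looks of the first kind and $o(n/k)$ of the second.

Suppose the module is powered on an initial segment $I$ of a window. Call a node *reliable* if it is supported throughout $I$ and makes no exceptional look there. Call a hub *clean* if it is reliable, its adjacent messengers in the module are reliable, and at least a fraction $1-\delta/2$ of its leaves are reliable. All but $o(n/k)$ hubs are clean.

By (O1) and (O2), a reliable leaf of a clean hub copies the hub whenever it looks at it, and makes no other change. A clean hub can change only by looking at a messenger. A reliable messenger can change only by looking at a hub.

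Consider a clean hub that starts mature. While it cooperates, its reliable cooperating leaves keep cooperating, so $f\ge1-\eta$. By (O4) it never switches. Hence, if the module is active on $I$, then
$$\text{at least }(1-2\eta)n\text{ leaves cooperate and are supported throughout }I.\tag{7}$$

**Step 3: Show that an active source powers a module.**

Suppose a source is active on $I_{j-1}$ and on an initial segment $I$ of $I_j$. On each of these two intervals, (7) gives a fixed set $L_0$ of its leaves.

Supporters give share at least $s/6$ to the source's leaves in a tree module, and $(1-\eta/2)s$ in the relay. We have $(1-2\eta)/6>1/8$ and $(1-2\eta)(1-\eta/2)>1-3\eta$. By (1), there is a constant $\theta'>\theta$, independent of $\delta$, such that all but $O(n/k)$ supporters have at least $\theta'sk$ neighbors in each of the two sets $L_0$. Inequality (1) holds for every set, so it does not matter that $L_0$ depends on the trajectory.

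At any time, only $o(n/k)$ supporters are noisy or have more than $\delta k$ noisy reservoir neighbors. Only $o(n)$ supporters ring in such a state during the two windows.

At every ring of any remaining supporter, the nodes of $L_0$ outrank it, and it outranks its non-noisy reservoir neighbors. It therefore switches to cooperation at rate at least $\theta's-\delta$, and away from it at rate at most $(1-\theta')s+2\delta$. Since $(\theta's-\delta)/(s+\delta)>\theta$, Lemma 5 shows that only $o(n/k)$ nodes are ever unsupported in $I$.

This bound uses the activity of the source only through (7), so it does not depend on $\omega_k$. Choose $\omega_k\to0$ so that the bound is at most $\omega_kn/(2k)$. The module is then powered on $I$ with a factor of two to spare.

**Step 4: Show that immature hubs are repaired.**

Suppose the module is powered on $I_j$ and a source is active on $I_j$. At the start, at least half of the source's hubs are mature. Apply (1) to the expander between the hubs, whose degrees are at least $16/\eta$. At most a fraction $\eta/2$ of the module's hubs have no messenger leading to a mature source hub.

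For every other immature hub $i$, fix such a messenger $m$ and source hub $i'$. Consider the event that both of the following happen during the window:

- $m$ looks at hubs exactly once, at $i'$, in the first third;
- $i$ looks at messengers exactly once, at $m$, in the middle third.

This event involves $O(1)$ clocks, each with $\tau$ expected rings. Its probability is at least a constant $\chi>0$ independent of $k$. Distinct hubs $i$ use distinct clocks, so the events are independent given the past. With overwhelming probability, they occur for at least a fraction $\chi(m_j-\eta/2)-o(1)$ of all hubs.

Also, for all but $o(n/k)$ hubs, a fraction at least $1-\delta/2$ of the leaves look at the hub in the first third, and likewise in the last third. Discard the other hubs, the unclean hubs, and those whose chosen $i'$ is unclean in the source. This removes $o(n/k)$ hubs.

Suppose the event occurs for a remaining hub $i$. By Step 2 and (O4), the messenger $m$ cooperates from its look at $i'$ onward. If $i$ defects when it looks at $m$, it has defected since the start of the window, so $f\le\delta$. It then copies $m$ by (O3). In either case $i$ cooperates throughout the last third, and ends with $f\ge1-\delta$.

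Remaining hubs that start mature also end with $f\ge1-\delta$. We conclude that
$$m_{j+1}\le(1-\chi)m_j+\chi\eta/2+o(1).\tag{8}$$
Thus $m_j\le\eta$ implies $m_{j+1}\le\eta$. From any starting value, a bounded number of such windows brings $m_j$ below $\eta$.

**Step 5: Start the pattern and pass it to the relay.**

A tree module that is active on $I_{j-1}$ is also active on $I_j$, provided it and its parent stay quiet. Indeed, it is its own source, so $m_j\le\eta$ by (8). Suppose the number of nodes that have been unsupported during $I_j$ first exceeds $\omega_kn/k$ at time $t^*$. This time is later than the start of $I_j$. Before $t^*$ the module is an active source for itself, so Step 3 bounds the number by $\omega_kn/(2k)$. One switch adds at most $k$ nodes, which is a contradiction for large $n$.

Call a bottom module a *seed* if, initially, its hubs, leaves and supporters all cooperate, while its reservoir and its parent's reservoir contain only defectors. Both modules are then quiet from time zero. The argument just given, with $t_1=0$ in Lemma 5, shows that a seed is active on $I_0$.

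A bottom module is a seed with probability at least $2^{-Cn_0}$, for a constant $C$. These events are independent for modules with different parents. Take $h=\lceil2Cn_0\rceil$. A seed then exists with probability tending to one as $n_0\to\infty$.

Choose the first seed in a fixed order. This choice depends only on the two lowest levels. So, with probability tending to one, $R$ and the reservoirs of all higher ancestors start with frequency at most $2/3$. Condition on such an initial state. All ancestors are quiet from $I_1$ onward.

By Steps 3 and 4, each ancestor becomes active a bounded number of windows after its child does. The root and the relay are therefore active after $O(h)=O(\log N)$ windows. For fixed $k$, this uses $O(h^2)$ events, each failing with probability exponentially small in $n_0$.

From then on the root keeps itself active, and it keeps the relay active. This uses only events for these two modules, whose sizes are proportional to $N$. For small $\gamma>0$, these events and the martingale bounds for the bulk hold until time $e^{\gamma N}$ with probability tending to one.

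### 4.3 The equilibrium frequency of cooperators in the bulk

We now use the limit system (5)–(6), at times at least $k$ after the relay becomes active. The parameter $c$ is that of the relay.

By (7), the relay's leaves have frequency at least $1-2\eta$. They beat $J$, and $J$ beats the reservoir. Hence
$$\dot x_J\ge c^4\big((1-\eta)(1-2\eta)-x_J\big).$$
Together with Lemma 4, this shows that the limiting solutions satisfy
$$x_J\ge1-3\eta,\qquad y_J\ge(1-3\eta)c^4,\qquad x_R\le q.\tag{9}$$
We regard $x_J$ and $y_J$ as arbitrary 1-Lipschitz inputs satisfying (9).

With $(u,v,z)=(x_A,x_B,x_R)$, the equations are
$$\begin{aligned}
\dot u&=\varepsilon'W_{AJ}+(1-\varepsilon')W_{AB}-u,& y_A&=\varepsilon'x_J+(1-\varepsilon')v,\\
\dot v&=\varepsilon W_{BJ}+\beta W_{AB}+\mu W_{BR}-v,& y_B&=\varepsilon x_J+\beta u+\mu z,\\
\dot z&=pW_{BR}+(1-p)z^2-z,& y_R&=pv+(1-p)z.
\end{aligned}\tag{10}$$
Put $\ell=(\varepsilon+\beta u)/\nu$ and $V=\max(v,z)$. Then $\ell\ge\max(u,\varepsilon/\nu)$ and $y_B\le\nu\ell+\mu z$.

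Since $y_B>0$, (6) prevents $w_{BY}$ and $w_{YB}$ from both being positive. Thus $W_{AB}\le\max(u,v)$ and $W_{BR}\le V$. Using $z\le q$, we get
$$\dot z\le(1-p)(qV-z).\tag{11}$$

Let $\mathcal T$ be the region
$$|v-\ell|<4\eta\ell,\qquad(1-5\eta)p\ell<z<(1+5\eta)q\ell.$$
In $\mathcal T$, the class $A$ beats $B$, because $\nu+\mu q<1/b$ and $\eta,\varepsilon'$ are small.

The upper bounds on $v$ and $z$ alone imply that
$$B\text{ beats }R,\qquad \varepsilon(1-W_{BJ})\le3\eta\nu\ell.\tag{12}$$
For the first claim, we have
$$y_B-by_R\ge(1-3\eta)\nu\ell-(1+4\eta)bp\ell+\big(\mu-b(1-p)\big)z.$$
By (2), for small $\eta$ this is positive at both $z=0$ and $z=(1+5\eta)q\ell$. For the second claim, if $J$ beats $B$, use $W_{BJ}=x_J$ and $\varepsilon\le\nu\ell$. Otherwise $\ell\ge y_B\ge y_J/b$, and it suffices that $\varepsilon$ is small.

We do not know the state of the bulk when the relay becomes active, so we need a global statement.

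**Lemma 6.** *If $\varepsilon'=0$, every solution of (6), (9) and (10) enters $\mathcal T$.*

*Proof.* All derivatives are taken almost everywhere. Suppose $V\ge\ell$. If $v=V$, then $y_B\le v<by_A$, so $W_{AB}\le u$ and $\dot v\le-\nu(v-\ell)$. If $z=V$, then $\dot z\le-(1-p)(1-q)V$. Thus $V$ is nonincreasing while $V\ge\ell$, and
$$\limsup V\le\limsup\ell.\tag{13}$$

We next show that $u$ converges. It can increase only if $v>u$ and $y_B\ge bv$. Put $u_0=\varepsilon/((b-1)\nu)$, so that $\ell\le u+(b-1)u_0$. If $u>u_0$ and $\dot u>0$, then
$$\max(\ell,z)\ge y_B\ge bv>bu>\ell,$$
and hence
$$z>\max(\ell,v,bu_0).\tag{14}$$

It follows that $M=\max(\ell,V,bu_0)$ is nonincreasing. Indeed, $V$ cannot increase when it equals $M$, and by (14) neither can $\ell$ when $\ell=M>bu_0$. By (11), $\limsup z\le q\lim M<\lim M$. So (14) eventually fails, and from then on $u$ cannot increase while it exceeds $u_0$. Either $u$ converges, or $u\le u_0$ at all late times.

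In the latter case (13) gives $\ell,V=O(\varepsilon)$ at late times, so $J$ beats $B$. For $E=bv-\nu\ell-\mu z$, (10) gives
$$\begin{aligned}
\dot E+E&=\varepsilon(bx_J-1)+(b-1)\beta W_{AB}+\mu(b-p)W_{BR}-\mu(1-p)z^2\\
&\ge\varepsilon\big(b(1-3\eta)-1\big)-O(\varepsilon^2).
\end{aligned}$$
The last expression is a positive constant when $\eta$ and $\varepsilon$ are small. Eventually $E>0$, so $y_B<bv$ and $u$ is nonincreasing.

In both cases $u$ converges, and $\ell\to\ell_\infty>0$. By (13) and (11), $\limsup v\le\ell_\infty$ and $\limsup z\le q\ell_\infty$. Hence (12) eventually holds, and then
$$\frac{d}{dt}(v-\beta u)=\nu(\ell-v)-\varepsilon(1-W_{BJ})\ge\nu\big((1-3\eta)\ell-v\big),\qquad \dot z\ge pv-z.$$
Since $u$ converges, $\liminf v\ge(1-3\eta)\ell_\infty$ and $\liminf z\ge(1-3\eta)p\ell_\infty$. ∎

*Proof of Theorem 1(b).* There is $T_1$ such that, for all small $\varepsilon'$, every solution visits $\mathcal T$ by time $T_1$. Otherwise a sequence of solutions with $\varepsilon'\to0$ would avoid $\mathcal T$ for longer and longer times. As $\mathcal T$ is open, a subsequential limit would contradict Lemma 6.

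Inside $\mathcal T$, we have $\dot u=\varepsilon'(W_{AJ}-u)$, so $|\dot\ell|\le\varepsilon'$. Moreover,
$$\nu\big((1-3\eta)\ell-v\big)\le\dot v\le\nu(\ell-v),\qquad pv-z\le\dot z\le(1-p)(qv-z).$$
Near each of the four boundaries of $\mathcal T$, these bounds point inward with speed at least a constant times $\eta\varepsilon$. For small $\varepsilon'$, no solution leaves $\mathcal T$.

Put $\ell^*=(1-8\eta)c^4/b$. In $\mathcal T$, when $\ell\le\ell^*$, we have
$$by_A\le b\varepsilon'+(1-4\eta)c^4<y_J.$$
Then $J$ beats $A$, and $\dot u=\varepsilon'(x_J-u)\ge5\eta\varepsilon'$. Hence there is $T_2$ such that, from any initial state, every solution lies in $\mathcal T$ and has $\ell\ge\ell^*$ at time $T_2$.

Apply this to the interval $[t-T_2,t]$ for each $t$ between $T\log N$ and $e^{\gamma N}$, with $T$ large. The number of cooperators, divided by $|B|$, is at least
$$\beta u+v+\mu z/p\ge2(1-5\eta)\ell^*-\varepsilon-o(1).$$
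On the other hand,
$$N/|B|=\nu+1+\mu/p+O(\varepsilon)=2+\mu/q+O(\varepsilon).$$
Therefore
$$\rho(t)\ge\frac{(1-5\eta)\ell^*}{1+\mu/(2q)}-O(\varepsilon)-o(1).$$
As $\eta\to0$, we have $\ell^*\to b^{-5}$. By the last inequality in (2), the right side exceeds $b^{-7}$ when $\eta$ is small, then $\varepsilon$ is small, and then $k$ is large. ∎

## 5. Discussion and Conclusion

We have shown that local statistics do not determine the long-lived frequency of cooperators in the weak prisoner's dilemma on regular networks of large degree. Our examples have no degree correlations, no clustering and no short cycles. Adding such information to DAMEs therefore cannot yield a general guarantee of accuracy. A local method that is accurate on $G_N^-$, and hence matches the random regular network, errs by almost $b^{-7}$ or more on $G_N^+$.

This is consistent with the validity of local approximations on bounded time intervals [8]. If the girth grows slowly with $N$, both networks initially follow the dynamics on the regular tree, and cooperation nearly disappears. On $G_N^+$ it then returns from a seed of vanishing relative size. The inequality that scale-free networks supply through their degrees is supplied here by the pattern of strategies.

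The result has clear restrictions. The degree is large, the networks are designed, and the seed requires an enormous population. We make no claim about the accuracy of DAMEs on the particular networks simulated in [6], or about the snowdrift game. We also do not claim that the exponent $7$ is optimal. It counts the payoff gaps in the chain from mature hubs through messengers, depleted hubs, leaves, $J$, $A$ and $B$ down to $R$. The exact worst-case error for fixed $b$ remains open, but as $b\to1$ it tends to $1/2$.
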